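# Finite-dimensional norm observable operator models for hidden Markov models with given zero patterns

Claude

*Autonomous unpublished manuscript*

## Summary

Zhao and Jaeger constructed, for every finite-valued process, a *norm observable operator model* (norm-OOM) in an inner product space $\mathcal D$. That model may have infinite dimension. This report determines exactly which sets of zero patterns guarantee a finite-dimensional norm-OOM for all transition-emitting *hidden Markov models* (HMMs) built from them, over all finite alphabets. The criterion is the absence of one configuration, a *lane change*, and it can be tested in polynomial time.

Without a lane change, every $r$-state HMM has a norm-OOM whose dimension is at most doubly exponential in a polynomial of $r$. This includes HMMs whose model in $\mathcal D$ is infinite-dimensional. With a lane change, and provided each pattern is shared by at least $4r^7$ symbols, almost no HMM has a finite-dimensional norm-OOM. Under the same assumption on the alphabet we find, for almost every HMM, its exact distance in $\mathcal D$ from the class of finite-dimensional norm-OOMs.

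## 1 Introduction

A norm-OOM computes the probability of a word as the squared length of a vector, so it cannot produce negative values. The representation theorem of Zhao and Jaeger [15, Section 3.2] provides such a model for any process $P$. Its state space $\mathcal D_h\subseteq\mathcal D$ is generated by the function $h=\sqrt P$, and one obtains matrices only when $\mathcal D_h$ has finite dimension. For HMMs the following is known.

- A finite-dimensional norm-OOM exists if every row of every operator has at most one nonzero entry [15, Theorem 16]. It also exists under the same condition on columns, that is, for unifilar HMMs [14].
- Some HMMs have no finite-dimensional norm-OOM [11].
- Every HMM can be realized if several operators per symbol are allowed [7], or if the alphabet is enlarged and then marginalized [12]. Neither device gives a norm-OOM of the original process.

Both positive results in the first item are conditions on the zero patterns of the operators. This suggests the following forms of the questions raised in Sections 3.4 and 6 of [15].

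(P1) *Which zero patterns guarantee a finite-dimensional norm-OOM?*

(P2) *When no such model exists, how close in $\mathcal D$ can finite-dimensional norm-OOMs come?*

Theorem 1 and Corollary 1 answer (P1) by a necessary and sufficient condition, where the guarantee is required for all finite alphabets. The construction works for every choice of probabilities, and it covers HMMs with exponentially many hidden paths per word. Theorem 3 answers (P2) for almost every HMM, provided each pattern is shared by enough symbols.

Section 2 recalls norm-OOMs and fixes the notation. Section 3 presents the criterion, the construction, the obstruction and the distance formula. Section 4 lists what remains open. The longer proofs are collected in Appendix A.

## 2 An Overview of Norm-OOMs and HMMs

Let $O$ be a finite alphabet. A process is identified with its word probabilities $P:O^*\to[0,1]$, and with the corresponding measure on $O^{\mathbb N}$. For $\bar a=a_1\cdots a_n$ and operators $\varphi_a$ we write $\varphi_{\bar a}=\varphi_{a_n}\cdots\varphi_{a_1}$. The empty word is $\varepsilon$, the row vector of ones is $\mathbf 1$, and the unit vectors are $\boldsymbol e_p$. The left appending operators act on functions of words by $(l_af)(\bar x)=f(a\bar x)$.

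### 2.1 Norm-OOMs and the space $\mathcal D$

A *norm-OOM* of $P$ of dimension $m$ is a triple $(\mathbb R^m,\{\varphi_a\}_{a\in O},\boldsymbol u_0)$ such that
$$\|\boldsymbol u_0\|=1,\qquad \sum_a\varphi_a^{\mathsf T}\varphi_a=I,\qquad P(\bar a)=\|\varphi_{\bar a}\boldsymbol u_0\|^2 .$$
Let $\mathcal R$ be the class of processes having a norm-OOM of some finite dimension. In $\mathcal D$, two processes have the inner product and distance [15, (3.6), (3.9)]
$$\langle P,P'\rangle=\lim_{n\to\infty}\sum_{\bar a\in O^n}\sqrt{P(\bar a)P'(\bar a)},\qquad d(P,P')^2=2-2\langle P,P'\rangle .$$

The construction of [15] can be applied to a signed, vector-valued square root of $P$. The following lemma is known in substance from quadratic weighted automata and Born machines [2, 11].

**Lemma 1** *Let $\boldsymbol y:O^*\to\mathbb R^k$ satisfy $\|\boldsymbol y(\bar a)\|^2=P(\bar a)$ for a process $P$. If $\operatorname{span}\{l_{\bar a}\boldsymbol y:\bar a\in O^*\}$ has dimension $m<\infty$, then $P$ has a norm-OOM of dimension at most $m$.* — See Appendix A.1 for the proof.

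In particular, complex entries and mixed initial states do not enlarge $\mathcal R$.

### 2.2 HMMs and their diagrams

An HMM on the states $S=\{1,\dots,r\}$ consists of nonnegative matrices $\tau_a$ with $\mathbf 1\sum_a\tau_a=\mathbf 1$ and a probability vector $\boldsymbol w_0$. Its process is $P(\bar a)=\mathbf 1\tau_{\bar a}\boldsymbol w_0$. The entry $[\tau_a]_{qp}$ is the probability of moving from $p$ to $q$ while emitting $a$.

A *diagram* $G$ consists of a start set $S_0\subseteq S$ and, for each symbol $a$, a set of edges $E_a\subseteq S\times S$, the *pattern* of $a$. We require that every state has an outgoing edge and is reachable from $S_0$. A *path* labelled $a_1\cdots a_n$ is a sequence of states $q_0,\dots,q_n$ with $(q_{t-1},q_t)\in E_{a_t}$. A *vertex* is a state together with a time. Two paths with the same label are *disjoint* if they have no common vertex.

An HMM is *on $G$* if $[\tau_a]_{qp}=0$ for $(p,q)\notin E_a$ and $\boldsymbol w_0$ vanishes outside $S_0$. These HMMs form a product of simplices, and "almost every" refers to Lebesgue measure on it.

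## 3 The Expressiveness of Finite-Dimensional Norm-OOMs

**Definition 1** *A* lane change *in $G$ consists of three paths with the same nonempty label,*
$$\alpha:p\to p,\qquad \beta:q\to q,\qquad \gamma:p\to q,$$
*such that $\alpha$ and $\beta$ are disjoint. The diagram is* rich *if each of its patterns belongs to at least $4r^7$ symbols.*

Any diagram can be made rich by duplicating symbols. This neither creates nor removes lane changes.

To search for a lane change, form the graph on the triples $(x,y,z)\in S^3$ with $x\ne z$, whose edges move all three coordinates under a common symbol. A lane change is a walk from some $(p,p,q)$ to $(p,q,q)$. So the test takes polynomial time, and a shortest lane change has length less than $r^3$.

**Theorem 1** *Let $G$ be a diagram with $r\geqslant2$ states.*

(1) *If $G$ has no lane change, then every HMM on $G$ has a norm-OOM of dimension at most $2^{2^{c\,r^2\log^2r}}$, where $c$ is an absolute constant.*

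(2) *If $G$ has a lane change and is rich, then almost every HMM on $G$ has no finite-dimensional norm-OOM.*

The two parts are proved in Subsections 3.1 and 3.2. Some assumption on the alphabet is needed in (2), since over a single symbol every HMM generates the same trivial process. Taking $S_0=S$ and duplicating symbols gives the answer to (P1).

**Corollary 1** *Let $\mathcal E$ be a set of patterns on $S$ in which every state has an outgoing edge. The following are equivalent:* (i) *$\mathcal E$ has no lane change;* (ii) *over every finite alphabet, every HMM whose operators are each supported on a member of $\mathcal E$ has a finite-dimensional norm-OOM.*

Definition 1 refines a criterion of Weber and Seidl [13]. A trim automaton has a bounded number of accepting paths per word exactly when it contains no paths $\alpha,\beta,\gamma$ as above with $p\ne q$, *whether or not* $\alpha$ and $\beta$ are disjoint. Hence Theorem 1 covers all finitely ambiguous HMMs. It contains the row condition of [15], which forces $\gamma=\beta$, and unifilarity, which forces $\gamma=\alpha$. The substance of part (1) lies in the case of unbounded ambiguity.

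For an example, take the states $0,1,\dots,K$ and the symbols $a,b$. State $0$ emits $a$ and moves to $i\geqslant1$ with probability $c_i>0$. State $i$ emits $a$ and stays with probability $\lambda_i\in(0,1)$. Otherwise it emits $b$ and returns to $0$. The chain starts in $0$.

The word $(ab)^n$ has $K^n$ paths from $0$. However, disjoint paths cannot read $b$, and no $a$-edge joins two of the loops. So there is no lane change, and the process belongs to $\mathcal R$.

Its model in $\mathcal D$ is infinite-dimensional already for $K=2$ and $\lambda_2<\lambda_1$. Indeed, put $p_n=P(a^nb)=\sum_ic_i(1-\lambda_i)\lambda_i^{n-1}$. The vectors $l_{a^n}h$, $n\geqslant1$, have the same inner products in $\mathcal D$ as the sequences $(\sqrt{p_{n+j}})_{j\geqslant0}$ in $\ell^2$. If their span had finite dimension, $\sqrt{p_n}$ would satisfy a linear recurrence. But the binomial series shows that its generating function has a pole at $\lambda_1^{-1/2}(\lambda_1/\lambda_2)^j$ for every $j\geqslant0$.

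### 3.1 Constructing norm-OOMs when there is no lane change

We represent a nonnegative number $x$ by a square matrix $F$ with $F^{\mathsf T}F=xI$. Arbitrarily long products can be represented without increasing the order of the matrices. A sum of boundedly many terms can be represented with anticommuting matrices. We shall therefore express the sum over hidden paths through long products and short sums, nested to a bounded depth. Such expressions resemble the regular combinators of [1].

**Restricted words.** Fix an HMM on $G$. Let $\Sigma$ be the alphabet of triples $(A,a,B)$ with $A,B\subseteq S$ and $a\in O$. A *path of* the nonempty word
$$\omega=(A_1,a_1,B_1)\cdots(A_n,a_n,B_n)$$
is a path labelled $a_1\cdots a_n$ with $q_{t-1}\in A_t$ and $q_t\in B_t$ for all $t$. Its weight is $\prod_t[\tau_{a_t}]_{q_tq_{t-1}}$. Let $W(\omega)$ be the total weight of these paths.

Let $\rho_t(v)$ be the set of last states of those paths of the first $t$ letters of $\omega$ that start at $v$. For $k\geqslant2$, call $\omega$ *$k$-narrow* if $|\rho_t(v)|<k$ for all $v$ and $0<t<n$. Single letters are $k$-narrow, and shrinking the sets $A_t,B_t$ preserves this property. We use two families of languages:

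- $L_k$ consists of the nonempty words in which all $A_t,B_t$ have at most $k$ elements.
- $M_{k,j}$ consists of the nonempty concatenations of at most $2^j$ words that are $k$-narrow.

A word $(\Lambda_0,a_1,\Lambda_1)\cdots(\Lambda_{n-1},a_n,\Lambda_n)$ is *trim* if every state of every $\Lambda_t$ is visited at time $t$ by one of its paths. The hypothesis on $G$ enters only through the next lemma.

**Lemma 2** *Suppose $G$ has no lane change and $k\geqslant 2$. A trim word with $2\leqslant|\Lambda_t|\leqslant k$ for $0<t<n$ is a concatenation of at most $r^{3r}+1$ words that are $k$-narrow.* — See Appendix A.2 for the proof.

**Sums and products.** A *module* is a finite-dimensional space of real functions of words that is invariant under all left appending operators. A language $L\subseteq\Sigma^+$ has *size at most $s$* if there is $F:\Sigma^*\to\mathbb R^{D\times D}$, with $D\leqslant s$ and with all entries in one module of dimension at most $s$, such that
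$$F(\omega)^{\mathsf T}F(\omega)=W(\omega)I\qquad(\omega\in L).\tag{3.1}$$

**Definition 2** *A* reduction *of $L$ to $L'$ is a nondeterministic finite automaton over $\Sigma$ with at most $r^2$ output tracks. Each transition reads one letter and writes one letter of $\Sigma$, possibly marked, on each track. Every $\omega\in L$ must have an accepting run. On every accepting run for $\omega\in L$, track $i$ must be a concatenation of words $\omega_{i1},\omega_{i2},\ldots\in L'$, with exactly their last letters marked, such that*
$$W(\omega)=\sum_i\prod_jW(\omega_{ij}).\tag{3.2}$$

**Lemma 3** *If $L'$ has size at most $s$, and $L$ has a reduction to $L'$ with $n$ states, then $L$ has size at most $\max\{(2s)^{r^2},\;n2^nr^2(s^3+1)\}$.* — See Appendix A.3 for the proof.

**The recursion.** Assume that $G$ has no lane change, and put $j_0=\lceil\log_2(r^{3r}+1)\rceil$. For $2\leqslant k\leqslant r$ we have the following reductions. Each has $2^{O(r^2)}$ states, and each guesses which input letter is the last.

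1. *From $L_k$ to $M_{k,j_0}$.* Let $\Lambda_t$ be the set of states visited at time $t$ by paths of $\omega$. It is the intersection of a forward reachable set and a backward reachable set. The automaton computes the first, and guesses and checks the second. It writes $(\Lambda_{t-1},a_t,\Lambda_t)$ on a single track, with a mark if $|\Lambda_t|\leqslant1$ or $t=n$.

   If $\omega$ has no path, all factors are single letters of weight zero. Otherwise $W$ factors at the marks, because all paths pass through one vertex there. The factors lie in $M_{k,j_0}$ by Lemma 2.

2. *From $M_{k,j}$ to $M_{k,j-1}$, for $1\leqslant j\leqslant j_0$.* The automaton guesses a factorization into narrow words. It checks the guess by storing the sets $\rho_t(v)$ and a counter. If there are at most $2^{j-1}$ factors, it copies $\omega$ to the first track and writes letters $(\emptyset,a_t,\emptyset)$ on the others.

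   Otherwise it cuts $\omega$ after $2^{j-1}$ factors. On track $v\in S$ it writes the two parts, with the two sets adjacent to the cut intersected with $\{v\}$. Then (3.2) is the sum over the state at the cut.

3. *From $M_{k,0}$ to $L_{k-1}$.* The tracks are indexed by $(v,v')\in S^2$. With $\rho_0(v)=\{v\}$, track $(v,v')$ receives the letters $(\rho_{t-1}(v)\cap A_t,\,a_t,\,\rho_t(v))$, except that the very last set is intersected with $\{v'\}$. This word lies in $L_{k-1}$. Its paths are exactly the paths of $\omega$ from $v$ to $v'$.

A word in $L_1$ has at most one path. So $L_1$ has size at most $r$: take $D=1$, and let $F$ be the path sum with each transition probability replaced by its square root. The corresponding sums with a prescribed first state span a module containing $F$. This base case is the entrywise square root of [15, Theorem 16].

We pass from $L_1$ to $L_r=\Sigma^+$ by $(r-1)(j_0+2)=O(r^2\log r)$ applications of Lemma 3. Each replaces $\log_2s$ by at most $r^2\log_2s+2^{O(r^2)}$. Hence some $F$ satisfies (3.1) on all of $\Sigma^+$, with $\log_2s\leqslant2^{O(r^2\log^2r)}$.

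For $\bar a\ne\varepsilon$, let $\boldsymbol y(\bar a)$ be obtained by stacking the $r$ vectors
$$\sqrt{[\boldsymbol w_0]_p}\;F\big((\{p\},a_1,S)(S,a_2,S)\cdots(S,a_n,S)\big)\,\boldsymbol e_1\qquad(p\in S).$$
Let $\boldsymbol y(\varepsilon)$ be a unit vector. Then $\|\boldsymbol y\|^2=P$.

Restricting the module of $F$ to words in the letters $(S,a,S)$ gives a module over $O$ of dimension at most $s$. For $\bar a\ne\varepsilon$ it contains every component of $l_{\bar a}\boldsymbol y$, and there are at most $rs$ components. By Lemma 1, $P$ has a norm-OOM of dimension at most $1+rs^2$. This proves Theorem 1(1).

### 3.2 The obstruction caused by a lane change

Call an HMM on a rich diagram *generic* if it has the following properties:

- all edges have positive probability, and $\boldsymbol w_0$ is positive on $S_0$;
- one can select $4r^7-1$ symbols of each pattern so that the probabilities of all edges of all selected symbols are algebraically independent over $\mathbb Q$.

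Almost every HMM on a rich diagram is generic. To see this, set aside one symbol of each pattern. Every state has an outgoing edge labelled by such a symbol. So the remaining edge probabilities are part of an affine coordinate system on the parameter space, and algebraic dependence confines them to a countable union of null sets. Theorem 1(2) therefore follows from the next statement.

**Theorem 2** *A generic HMM on a rich diagram with a lane change has no finite-dimensional norm-OOM.* — See Appendix A.6 for the proof.

The proof rests on two lemmas. For a word $\bar z=z_1\cdots z_n$, let $X=(X_1,\dots,X_n)$ range over the tuples of real matrices with $[X_t]_{qp}=0$ for $(p,q)\notin E_{z_t}$. Put $T(X)=X_n\cdots X_1$. The first lemma extracts a shear from a lane change.

**Lemma 4** *If $G$ has a lane change, there are a word $\bar z$ of length at most $r^3(r^2+1)$ and a set $J\subseteq S$ with the following properties.*

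(i) *Every $T(X)$ has at most $|J|$ nonzero eigenvalues, counted with multiplicity.*

(ii) *There are tuples $X(\theta)$, $\theta\in\mathbb R$, with $T(X(\theta))=U(I+\theta\boldsymbol e_j\boldsymbol e_i^{\mathsf T})$. Here $i\ne j$ lie in $J$, and $U$ permutes the coordinates in $J$ and annihilates the others.*

— See Appendix A.4 for the proof.

The *Fitting projector* of an $r\times r$ matrix $T$ is the projector onto the range of $T^r$ along the kernel of $T^r$. Its rank is the number of nonzero eigenvalues of $T$. The second lemma says that the probabilities of a process in $\mathcal R$ cannot vary along a shear.

**Lemma 5** *Suppose the process of an HMM lies in $\mathcal R$. Let $\pi\ne0$ be the Fitting projector of some $\tau_{\bar z}$, with range $V$. Let $\Gamma\subseteq GL(V)$ be generated by those maps $\pi\tau_{\bar x}|_V$ that are invertible. Suppose a real linear map $\nu:V\to V$ satisfies $\nu^2=0$, and $I+\theta\nu$ lies in the Zariski closure of $\Gamma$ for all real $\theta$. Then*
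$$\mathbf 1\tau_{\bar v}\,\nu\pi\,\tau_{\bar u}\boldsymbol w_0=0\qquad\text{for all }\bar u,\bar v\in O^*.$$

— See Appendix A.5 for the proof.

### 3.3 The distance from finite-dimensional norm-OOMs

We turn to (P2). A *closed class* of $G$ is a strongly connected set of states that no edge leaves. It is itself a diagram, with all its states as start states. Call it *good* if it has no lane change. For an HMM on $G$, let $\eta$ be the probability that the hidden chain eventually enters a good closed class. This is an absorption probability, obtained by solving a linear system.

**Theorem 3** *For every generic HMM on a rich diagram, and hence for almost every one,*
$$\inf_{P'\in\mathcal R}d(P,P')^2=2-2\sqrt\eta\,.$$
*The inequality "$\leqslant$" holds for every HMM on every diagram.* — See Appendix A.7 for the proof.

A generic HMM enters each closed class with positive probability. Theorems 1–3 thus locate almost every HMM on a rich diagram.

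- It belongs to $\mathcal R$ if and only if the diagram has no lane change.
- It is a limit in $\mathcal D$ of members of $\mathcal R$ if and only if no closed class has a lane change.
- It is orthogonal to all of $\mathcal R$ if and only if every closed class has a lane change.

## 4 Conclusion and Future Work

The absence of lane changes is the weakest condition on zero patterns that guarantees a finite-dimensional norm-OOM over all alphabets. For almost every HMM on a rich diagram, the construction of Subsection 3.1 succeeds whenever any finite-dimensional norm-OOM exists. When none exists, Theorem 3 gives the infimum of the error in $\mathcal D$.

Several questions are not settled here. We have no lower bound matching the doubly exponential dimension. The number $4r^7$ has not been optimized, and diagrams with a lane change but few symbols per pattern are not classified. The negative results also leave out the non-generic HMMs. State-emitting HMMs are typically of this kind, although Theorem 1(1) applies to them.

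## A Proofs

### A.1 Proof of Lemma 1

On $\mathcal H=\operatorname{span}\{l_{\bar a}\boldsymbol y\}$ define $Q_n(f,g)=\sum_{\bar x\in O^n}f(\bar x)^{\mathsf T}g(\bar x)$. Then
$$Q_n(l_{\bar a}\boldsymbol y,l_{\bar a}\boldsymbol y)=P(\bar a),\qquad\sum_aQ_n(l_af,l_ag)=Q_{n+1}(f,g).$$
By the first identity and Cauchy–Schwarz, the forms $Q_n$ are bounded. So their Cesàro averages have a subsequential limit $Q$. This form is positive semidefinite and satisfies
$$Q(l_{\bar a}\boldsymbol y,l_{\bar a}\boldsymbol y)=P(\bar a),\qquad \sum_aQ(l_af,l_ag)=Q(f,g).$$
The last identity shows that each $l_a$ preserves the null space of $Q$. Pass to the quotient by that space and choose an orthonormal basis. The matrices of the $l_a$ and the coordinates of $\boldsymbol y$ form the required norm-OOM.

### A.2 Proof of Lemma 2

We first prove a pumping statement. All paths in it follow one fixed word, and $\alpha(t)$ is the state of $\alpha$ at time $t$.

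*Claim. Let $N=r^{3h}$ and $t_0<\dots<t_N$. Let $\alpha,\beta$ be disjoint paths on $[t_0,t_N]$. For each $i<N$, let $\delta_i$ be a path on $[t_0,t_i]$ that can be continued to $\alpha(t_{i+1})$, and also to $\beta(t_{i+1})$, at time $t_{i+1}$. If at each time the $\delta_i$ occupy at most $h$ states, then $G$ has a lane change.*

We induct on $h$. For $h=0$ the hypothesis is impossible, since $\delta_0$ occupies a state. For $h\geqslant1$ put $b=r^{3(h-1)}$, $\delta=\delta_{N-1}$, and $s_j=t_{jb}$ for $0\leqslant j<r^3$. The path $\delta$ is defined at all the times $s_j$.

Fix $j\leqslant r^3-2$ and consider the paths $\delta_i$ with $jb\leqslant i<(j+1)b$, restricted to times $\geqslant s_j$. If none of them meets $\delta$, they occupy at most $h-1$ states at each time, and the induction hypothesis applies. We may therefore assume that for each such $j$ one of them meets $\delta$. Then the vertex of $\delta$ at time $s_j$ reaches both $\alpha$ and $\beta$ at time $s_{j+1}$, and hence at all later times.

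The triple $(\delta(s_j),\alpha(s_j),\beta(s_j))$ takes fewer than $r^3$ values, because its last two entries differ. So it has the same value $(y,p,q)$ at two times $s_j<s_{j'}$. Let $\bar x$ be the word between these times. It labels the loops $\delta,\alpha,\beta$ at $y,p,q$, and also paths $y\to p$ and $y\to q$.

If the loops $\delta$ and $\alpha$ are disjoint, they form a lane change with the path $y\to p$. Otherwise, following $\alpha$ up to a common vertex and then $\delta$ gives a path $p\to y$ labelled $\bar x$. The path $p\to y\to q$ and the doubled loops $\alpha,\beta$ then form a lane change on $\bar x\bar x$. This proves the claim.

Now take a word as in the lemma. The case $n=1$ is immediate, so let $n\geqslant2$. The word is trim and each interior layer has at least two states, so no interior vertex lies on all paths. Merge layer $0$ into a source and layer $n$ into a sink. By Menger's theorem there are two paths $\alpha,\beta$ that are disjoint on $[1,n-1]$.

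Put $t_0=1$. As long as possible, let $t_{i+1}$ be the least $t$ with $t_i<t<n$ such that some state of $\Lambda_{t_i}$ reaches $k$ states of $\Lambda_t$ within the word. That state reaches the whole layer, including $\alpha(t)$ and $\beta(t)$. By trimness it is the end of a path $\delta_i$ on $[t_0,t_i]$.

The claim with $h=r$ shows that the sequence stops at some $t_j$ with $j<r^{3r}$. Cutting at $t_0,\dots,t_j$ gives $j+2\leqslant r^{3r}+1$ factors. Each is $k$-narrow by the choice of the cuts.

### A.3 Proof of Lemma 3

The three steps use standard devices: iteration of rational series [3], the Jordan–Wigner matrices [6], and selection of a run by looking ahead [5]. Let $F$ witness the size of $L'$, with order $D$ and module $\mathcal M$. Marks are ignored when $F$ or a member of $\mathcal M$ is evaluated.

*Products.* Cut a marked word $\xi$ after each mark. If no unmarked tail remains and the factors are $\xi_1,\dots,\xi_l$, put $\hat F(\xi)=F(\xi_1)\cdots F(\xi_l)$, with $\hat F(\varepsilon)=I$. Otherwise put $\hat F(\xi)=0$. For a concatenation of factors from $L'$ we have
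$$\hat F(\xi)^{\mathsf T}\hat F(\xi)=\prod_jW(\xi_j)\,I.$$

For $f\in\mathcal M$ define $[f,i,j](\xi)=f(\xi_1)\hat F_{ij}(\xi')$, where $\xi=\xi_1\xi'$ and $\xi_1$ ends at the first mark. The value is $0$ if there is no mark. For an unmarked letter $c$ and its marked copy $\dot c$,
$$l_c[f,i,j]=[l_cf,i,j],\qquad l_{\dot c}[f,i,j]=f(c)\hat F_{ij},\qquad\hat F_{ij}=I_{ij}1_{\{\varepsilon\}}+\sum_k[F_{ik},k,j].$$
So the functions $[f,i,j]$ and $1_{\{\varepsilon\}}$ span a module of dimension at most $s^3+1$ that contains the entries of $\hat F$.

*Sums.* Let there be $h\leqslant r^2$ tracks, and let $\hat F_i$ denote $\hat F$ evaluated on track $i$. Put
$$C_i=\begin{bmatrix}0&\hat F_i^{\mathsf T}\\ \hat F_i&0\end{bmatrix},\qquad\Delta=\begin{bmatrix}I_D&0\\0&-I_D\end{bmatrix},\qquad C=\sum_{i=1}^h\Delta^{\otimes(i-1)}\otimes C_i\otimes I_{2D}^{\otimes(h-i)}.$$
The summands of $C$ are symmetric. They anticommute, because $\Delta C_i=-C_i\Delta$. Since $\hat F_i$ is square, $\hat F_i^{\mathsf T}\hat F_i=x_iI$ implies $C_i^2=x_iI$.

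By (3.2), therefore, $C^{\mathsf T}C=W(\omega)I$ on the output of any accepting run for $\omega\in L$. The order of $C$ is at most $(2s)^{r^2}$. Its entries are linear in those of the $\hat F_i$. So they lie in a module $\mathcal M'$ over the output alphabet, of dimension at most $r^2(s^3+1)$.

*Selecting a run.* Order the transitions of the automaton. Let $R(\omega)$ be the set of its states from which $\omega$ is accepted. From $z\in R(\omega)$, select the run that always takes the first transition after which the remaining input can still be accepted.

For $f\in\mathcal M'$ and a set $R$ containing $z$, let $f_{z,R}(\omega)$ be the value of $f$ on the output of this run if $R(\omega)=R$, and $0$ otherwise. We have $R(c\omega)=\operatorname{pre}_cR(\omega)$, where $\operatorname{pre}_c$ denotes the set of predecessors under $c$. Hence
$$l_cf_{z,R}=\sum_{R':\ \operatorname{pre}_cR'=R}(l_df)_{z',R'},$$
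where $d$ and $z'$ are the output and the target of the first $c$-transition from $z$ into $R'$. Thus the functions $f_{z,R}$ span a module of dimension at most $n2^n\dim\mathcal M'$.

For each $R$ that contains an initial state, choose one such state $z(R)$. Apply $f\mapsto\sum_Rf_{z(R),R}$ to each entry of $C$. The resulting matrix function satisfies (3.1) on $L$, with the stated size.

### A.4 Proof of Lemma 4

A *lane system* on a word $\bar w$ is a family of pairwise disjoint paths labelled $\bar w$ whose set of first states equals its set of last states. Let $\kappa(\bar w)$ be the largest size of such a family. We begin with two facts of a kind familiar from the study of matrices with a given pattern [8].

(a) *Every $T(X)$ for $\bar w$ has at most $\kappa(\bar w)$ nonzero eigenvalues.* If it has exactly $j\geqslant1$, then some principal minor of order $j$ is nonzero. By Cauchy–Binet there are $j$-element sets $J_0,\dots,J_n$, with $J_n=J_0$, such that the minor of $X_t$ with columns $J_{t-1}$ and rows $J_t$ is nonzero for each $t$. Each of these minors supplies a perfect matching. Together the matchings form a lane system of size $j$.

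(b) *$\kappa(\bar w^k)=\kappa(\bar w)$ for all $k\geqslant1$.* Repetition gives "$\geqslant$". For the converse, let $n=|\bar w|$ and reduce times modulo $n$. Take a lane system of size $j$ on $\bar w^k$, and let each traversal of an edge carry the flow $1/k$. This is a circulation on $S\times\mathbb Z/n$, with flow at most $1$ through each vertex and total flow $j$ through layer $0$. Circulation polytopes with integer capacities have integral vertices [10]. So some integral circulation obeys the same capacities and has flow at least $j$ through layer $0$. It is a lane system on $\bar w$.

Let $\alpha,\beta,\gamma$ be a lane change on a word $\bar w$ of length $n<r^3$. Take a lane system on $\bar w$ of size $\kappa=\kappa(\bar w)$, and let $J$ be its set of first states. Repeating it gives $\kappa$ disjoint two-sided infinite paths, the *lanes*. The time shift by $n$ permutes the lanes. Let $k$ be the order of this permutation. A *link* is a path along $\cdots\bar w\bar w\cdots$ from a vertex of one lane to a vertex of another.

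Suppose there is no link. The periodic extension of $\alpha$ meets some lane, since otherwise $\alpha$ could be added to the system. By periodicity it meets that lane at arbitrarily early and late times, so it meets no other lane. The same holds for $\beta$. The path $\gamma$ shows that $\alpha$ and $\beta$ meet the same lane. Replacing this lane by $\alpha$ and $\beta$ gives a lane system of size $\kappa+1$ on $\bar w^k$, contrary to (b).

So there is a shortest link, starting on a lane $\Lambda$ and ending on a lane $\Lambda'$. By minimality its interior vertices lie on no lane. At each of its times except the last, record the time modulo $n$, the state of the link, and the state of $\Lambda$.

These triples are distinct. Indeed, if two coincide, the time shift between them fixes $\Lambda$ and permutes the other lanes. Deleting the part between them and shifting the remainder would then give a shorter link. Hence the link has length at most $nr^2$. After a shift by a multiple of $n$, it lies within $\bar z=\bar w^{r^2+1}$.

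Facts (a) and (b) give (i). For (ii), assign weight $\theta$ to the first edge of the link. Assign weight $1$ to its other edges and to the edges of the lanes, and weight $0$ to all remaining edges. The only paths across $\bar z$ that use the lanes and the link are the $\kappa$ lanes themselves and one path of weight $\theta$ from the start of $\Lambda$ to the end of $\Lambda'$. This gives (ii), with $i$ and $j$ the first states of $\Lambda$ and $\Lambda'$.

### A.5 Proof of Lemma 5

We use the following standard fact. The image of a real linear algebraic group under a regular homomorphism contains the Euclidean identity component of the real points of the Zariski closure of that image. It holds because in characteristic zero the differential maps onto the Lie algebra of that closure [4]. The use of idempotents below is familiar from linear algebraic monoids [9].

Let $(\mathbb R^m,\{\varphi_a\},\boldsymbol u_0)$ be a norm-OOM of the process. Let $\mathcal Z$ be the real Zariski closure of the monoid of block diagonal matrices $\tau_{\bar x}\oplus\varphi_{\bar x}$. It is again a monoid. Polynomial identities pass to the closure, so
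$$\mathbf 1T\boldsymbol w_0=\|\Phi\boldsymbol u_0\|^2\geqslant0\qquad\text{for all }T\oplus\Phi\in\mathcal Z.\tag{A.1}$$

Let $Y\in\mathcal Z$. Let $Y_0$ be its restriction to the range of its Fitting projector, where it is invertible. Extend the powers $Y_0^k$, $k\in\mathbb Z$, by zero on the kernel of that projector. Then $Y_0^k=Y^k$ for large $k$.

If a polynomial $f$ vanishes on $\mathcal Z$, the two-sided sequence $f(Y_0^k)$ vanishes for large $k$. It also satisfies a linear recurrence with nonzero constant term, because multiplication by $Y_0$ acts invertibly on the polynomials of bounded degree in an endomorphism of that range. So the sequence vanishes identically. Therefore $\mathcal Z$ contains the Fitting projector $Y_0^0$ and the inverse $Y_0^{-1}$.

In particular, $\mathcal Z$ contains an idempotent whose first block is $\pi$. Choose such an idempotent $\hat\pi$ of least rank. The elements $Y=\hat\pi Y\hat\pi$ of $\mathcal Z$ that are invertible on the range of $\hat\pi$ form a real linear algebraic group $\mathcal G$. Taking the first block gives a regular homomorphism $\mathcal G\to GL(V)$.

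Suppose $\pi\tau_{\bar x}|_V$ is invertible, and put $Y=\hat\pi(\tau_{\bar x}\oplus\varphi_{\bar x})\hat\pi$. The Fitting projector of $Y$ lies in $\mathcal Z$ and has first block $\pi$. Its range is contained in that of $\hat\pi$, and by minimality the two ranges agree. Hence $Y\in\mathcal G$.

So the image of $\mathcal G$ contains $\Gamma$. By the quoted fact it contains the connected group $\{I+\theta\nu\}$. Thus $\pi+\theta\nu\pi$ is the first block of a member of $\mathcal Z$, and (A.1) gives
$$\mathbf 1\tau_{\bar v}(\pi+\theta\nu\pi)\tau_{\bar u}\boldsymbol w_0\geqslant0\qquad\text{for all }\theta\in\mathbb R.$$
The coefficient of $\theta$ must vanish.

### A.6 Proof of Theorem 2

Suppose the process lies in $\mathcal R$. Take $\bar z$, $J$ and $X(\theta)$ from Lemma 4. A lane change requires $r\geqslant2$, and then
$$(2r^2+3)\,r^3(r^2+1)\leqslant4r^7-1.$$
So we can form words $\bar z_0,\dots,\bar z_{2r^2+2}$ with the same sequence of patterns as $\bar z$, using only selected symbols and none of them twice. Write $\tau_{\bar z_k}=T(X^{(k)})$. The coordinates of all the $X^{(k)}$ are algebraically independent over $\mathbb Q$.

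*A shear on $V$.* Let $\pi$ be the Fitting projector of $\tau_{\bar z_0}$, with range $V$. Let $\iota:\mathbb R^J\to\mathbb R^r$ be the coordinate inclusion. The polynomial $\det(\iota^{\mathsf T}T(X)^r\iota)$ has integer coefficients and equals $\pm1$ at $X(0)$. Hence it is nonzero at $X^{(0)}$. Also $\dim V\leqslant|J|$ by Lemma 4(i), and
$$\iota^{\mathsf T}\tau_{\bar z_0}^r\iota=(\iota^{\mathsf T}|_V)\,(\tau_{\bar z_0}^r|_V)\,(\pi\iota).$$
It follows that $\pi\iota:\mathbb R^J\to V$ and $\iota^{\mathsf T}|_V:V\to\mathbb R^J$ are isomorphisms.

Put $g(X)=\pi T(X)|_V$. By Lemma 4(ii), every $g(X(\theta))$ is invertible, and
$$g(X(0))^{-1}g(X(\theta))=I+\theta\nu,\qquad\nu\ne0,\quad\nu^2=0.\tag{A.2}$$
Here $\nu$ is the conjugate of $\boldsymbol e_j\boldsymbol e_i^{\mathsf T}$ by $\iota^{\mathsf T}|_V$.

*The shear lies in the closure of $\Gamma$.* Both $\pi$ and $V$ are defined over $\mathbb Q(X^{(0)})$. In a basis over this field, $g$ is a polynomial map with coefficients in the field, and $\det g$ is not the zero polynomial. So $g(X^{(k)})$ is invertible for $k\geqslant1$. Define
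$$h_k=g(X^{(2k-1)})^{-1}g(X^{(2k)})\in\Gamma\qquad(1\leqslant k\leqslant r^2+1).$$

Let $H_k$ be the identity component of the complex Zariski closure of $\langle h_1,\dots,h_k\rangle$, with $H_0=\{I\}$. These $r^2+2$ connected groups form an increasing chain, and their dimensions are at most $r^2$. Hence $H_{k-1}=H_k=:H$ for some $k$. An identity component has finite index, so $h_k^b\in H$ for some integer $b\geqslant1$.

The group $H=H_{k-1}$ is defined over the algebraic closure of $\mathbb Q(X^{(0)},\dots,X^{(2k-2)})$. The coordinates of $X^{(2k-1)}$ and $X^{(2k)}$ are algebraically independent over that field. The equations expressing $h_k^b\in H$ therefore hold identically. That is,
$$\big(g(X)^{-1}g(X')\big)^b\in H\quad\text{whenever }g(X)\text{ and }g(X')\text{ are invertible.}$$
By (A.2), $I+b\theta\nu\in H$ for every real $\theta$. Lemma 5 now gives $\mathbf 1\tau_{\bar v}\nu\pi\tau_{\bar u}\boldsymbol w_0=0$ for all $\bar u,\bar v$.

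*The shear is observable.* Each pattern has at least $r^2$ selected symbols. By algebraic independence, their operators span all matrices supported on that pattern. So $\boldsymbol e_q\boldsymbol e_p^{\mathsf T}\in\operatorname{span}\{\tau_a\}$ for every edge $(p,q)$.

Every state has an outgoing edge, so the rows $\mathbf 1\tau_a$ span all row vectors. Every state is reachable from $S_0$, and $\boldsymbol w_0$ is positive on $S_0$. So the span of the vectors $\tau_{\bar u}\boldsymbol w_0$ contains $\boldsymbol e_q$ whenever $q$ has an incoming edge. In particular it contains $V$. We conclude that $\nu=0$, contrary to (A.2).

### A.7 Proof of Theorem 3

We must show that $\sup_{P'\in\mathcal R}\langle P,P'\rangle=\sqrt\eta$.

*The supremum is at least $\sqrt\eta$.* Here the HMM and its diagram are arbitrary, and we may assume $\eta>0$. Let $\eta_n$ be the probability that the hidden state at time $n$ lies in a good closed class. Then $\eta_n\to\eta$. For large $n$, let $P_n$ be the output process conditioned on this event.

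By the Markov property, $P_n$ is generated by an HMM in which a finite tree of prefixes feeds into the good classes. Every loop of this HMM lies in a good class, and no path joins two classes. So it has no lane change, and $P_n\in\mathcal R$ by Theorem 1(1). Since $P\geqslant\eta_nP_n$, we obtain $\langle P,P_n\rangle\geqslant\sqrt{\eta_n}$.

*The supremum is at most $\sqrt\eta$.* Now let the diagram be rich and the HMM generic. Let $C$ be a closed class with a lane change, and let $P_C$ be its stationary output process. The restriction of the HMM to $C$, started in its stationary distribution, is again a generic HMM on a rich diagram. By Theorem 2, $P_C\notin\mathcal R$.

Let $\Omega_C\subseteq O^{\mathbb N}$ be the set of sequences in which every word $\bar a$ has limiting frequency $P_C(\bar a)$. Let $P'\in\mathcal R$ have the norm-OOM $(\mathbb R^m,\{\varphi_a\},\boldsymbol u_0)$. We claim that $P'(\Omega_C)=0$.

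For $\boldsymbol x\in\mathbb R^m$, let $\mu_{\boldsymbol x}$ be the finite measure that gives the cylinder $[\bar a]$ the mass $\|\varphi_{\bar a}\boldsymbol x\|^2$. Measures are determined by their values on cylinders, so polarization gives a positive semidefinite matrix $M$ with $\mu_{\boldsymbol x}(\Omega_C)=\boldsymbol x^{\mathsf T}M\boldsymbol x$ for all $\boldsymbol x$. Adding or deleting a prefix does not affect membership in $\Omega_C$. Hence
$$P'([\bar a]\cap\Omega_C)=(\varphi_{\bar a}\boldsymbol u_0)^{\mathsf T}M(\varphi_{\bar a}\boldsymbol u_0).$$

The matrices
$$\sigma_n=\frac1n\sum_{k<n}\sum_{\bar v\in O^k}\varphi_{\bar v}\boldsymbol u_0\boldsymbol u_0^{\mathsf T}\varphi_{\bar v}^{\mathsf T}$$
are positive semidefinite with trace $1$. Let $\sigma$ be a subsequential limit. The number $\operatorname{tr}(M\varphi_{\bar a}\sigma_n\varphi_{\bar a}^{\mathsf T})$ is the $P'$-integral over $\Omega_C$ of the frequency of $\bar a$ among the first $n$ starting positions. Dominated convergence gives, with the Frobenius norm,
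$$P'(\Omega_C)\,P_C(\bar a)=\|M^{1/2}\varphi_{\bar a}\sigma^{1/2}\|^2 .$$
The left shifts of $\bar a\mapsto M^{1/2}\varphi_{\bar a}\sigma^{1/2}$ span a space of dimension at most $m^2$. If $P'(\Omega_C)$ were positive, Lemma 1 would put $P_C$ in $\mathcal R$. This proves the claim.

Let $\Omega$ be the union of the sets $\Omega_C$ over the closed classes with a lane change. Then $P'(\Omega)=0$. By the ergodic theorem for finite Markov chains, $P(\Omega)\geqslant1-\eta$.

Choose sets $B_n$, depending only on the first $n$ symbols, with $(P+P')(B_n\triangle\Omega)\to0$. By Cauchy–Schwarz,
$$\sum_{\bar a\in O^n}\sqrt{P(\bar a)P'(\bar a)}\leqslant\sqrt{P(B_n)P'(B_n)}+\sqrt{P(B_n^c)P'(B_n^c)}.$$
The right side tends to $\sqrt{P(\Omega^c)}\leqslant\sqrt\eta$. Therefore $\langle P,P'\rangle\leqslant\sqrt\eta$.
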